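\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\dep}{\mathrm{dep}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{Mixing and hardness for the ferromagnetic Potts model with boundary conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bordewich, Greenhill and Patel proved that the Glauber dynamics for the $q$-state ferromagnetic Potts model at activity $\lambda$ mixes rapidly on graphs of maximum degree $\Delta$ once $q$ exceeds a constant times $\lambda^{\Delta-1+\eta}$. We determine how far such a bound can be improved if it is to hold under every boundary condition. For fixed $\Delta\ge3$ and $\lambda\to\infty$, the threshold is
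\[ q=\lambda^{\Delta-1}-(3+o(1))\,\lambda^{\Delta-4/3}. \]
Above it, the mixing time is $O(n\log n)$ for all boundary conditions. Below it, for $q\ge3$, the mixing time can be exponential, and the partition function with boundary conditions is NP-hard to approximate, even within an exponential factor. We also show that, for all $q\ge3$ and $\Delta\ge3$, this hardness begins strictly inside the uniqueness region of the $\Delta$-regular tree.
\end{abstract}

\section{Introduction}

The ferromagnetic Potts model is a distribution on the colourings of a graph which favours monochromatic edges. On graphs of bounded degree it becomes easy to sample when there are enough colours. Bordewich, Greenhill and Patel~\cite{BGP} studied how many colours the Glauber dynamics needs. We consider the same question when some vertices have prescribed colours, and prove lower bounds which apply to all efficient algorithms.

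\medskip\noindent
{\bf Boundary conditions.}\
A \emph{boundary condition} on a graph $G=(V,E)$ is a map $\xi$ from a subset of $V$ to $[q]=\{1,\dots,q\}$. Vertices in its domain are \emph{pinned} and the others are \emph{free}. Given an \emph{activity} $\lambda>1$, the Gibbs distribution of the pair $I=(G,\xi)$ is
\[ \pi_I(\sigma)=\lambda^{\mu(\sigma)}/Z(I). \]
Here $\sigma\in[q]^V$ ranges over the extensions of $\xi$, the number of monochromatic edges is $\mu(\sigma)$, and the normalising constant $Z(I)$ is the \emph{partition function}. Boundary conditions arise whenever one conditions on part of a configuration. Several standard tools, including strong spatial mixing and spectral independence, require estimates which hold for all of them.

\medskip\noindent
{\bf The partition function.}\
For $q\ge3$, approximating the partition function with arbitrary local fields and no degree bound is as hard as approximating \#SAT~\cite{GJ}. Without fields or pinned vertices, Galanis, \v{S}tefankovi\v{c}, Vigoda and Yang~\cite{GSVY} proved \#BIS-hardness for maximum degree $\Delta$ when $\lambda>(q-2)/((q-1)^{1-2/\Delta}-1)$. For large $\lambda$ this means that $q$ is below roughly $\lambda^{\Delta/2}$.

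\medskip\noindent
{\bf Glauber dynamics.}\
The main positive result of~\cite{BGP} is polynomial mixing for $q>c(\Delta,\eta)\lambda^{\Delta-1+\eta}$, where $\eta>0$ is arbitrary. Its proof couples block updates under the worst colouring of the boundary of a block. Blanca et al.~\cite{BCC} deduced spectral independence from this coupling, and hence $O(n\log n)$ mixing under every boundary condition. It is natural to ask whether $\eta$ can be removed, what the constant should then be, and whether such results extend to the uniqueness threshold of the $\Delta$-regular tree. We answer the first two questions for large $\lambda$, and the third, in the negative, for all $q,\Delta\ge3$.

\subsection{Definitions}

Throughout, $q\ge3$ and $\Delta\ge3$ are integers and $d=\Delta-1$. An \emph{instance} is a pair $I=(G,\xi)$ in which $G$ is simple and has maximum degree at most $\Delta$. A step of the \emph{Glauber dynamics} picks a free vertex uniformly at random and resamples its colour from $\pi_I$, given all other colours. In such a step each colour has probability at least $p_{\min}=1/(q\lambda^\Delta)$. The \emph{mixing time} $\tau(I)$ is the number of steps needed, from the worst starting state, to come within total variation distance $1/4$ of $\pi_I$.

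The uniqueness threshold of the $\Delta$-regular tree is (see~\cite{Hag,BGPZ})
\begin{equation}\label{eq:lu}
 \lambda_u=\lambda_u(q,\Delta)=1+\inf_{y>1}\frac{y^d+q-1}{y+y^2+\dots+y^{d-1}}.
\end{equation}
We call the triple $(q,\Delta,\lambda)$ \emph{hard} if there is a constant $c>0$ such that
\begin{itemize}
\item for arbitrarily large $n$, some $n$-vertex instance has $\tau(I)\ge e^{cn}$, and
\item it is NP-hard to approximate $Z(I)$ within a factor $e^{cn}$ on $n$-vertex instances.
\end{itemize}
Instances are closed under pinning, so approximate sampling gives approximate counting~\cite{JVV}. Thus a hard triple admits no polynomial-time approximate sampler unless $\mathrm{NP}=\mathrm{RP}$.

A \emph{pin} at a vertex is a pinned neighbour of degree one. We write $A$ for the $q\times q$ matrix with diagonal entries $\lambda$ and all other entries $1$, and we put
\[ t=\lambda^{-1/3},\qquad z=(q-1)/\lambda^{d}. \]

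\subsection{Results}

Our first theorem locates the threshold to second order.

\begin{theorem}\label{th:sharp}
Fix $\Delta\ge3$ and $\eta\in(0,1)$. For all sufficiently large $\lambda$ and every integer $q\ge3$,
\begin{enumerate}
\item[{\rm(i)}] if $q\ge\lambda^{\Delta-1}-(3-\eta)\lambda^{\Delta-4/3}$ then $\tau(I)=O(n\log n)$ for all $n$-vertex instances $I$, with a constant depending only on $q,\Delta,\lambda$;
\item[{\rm(ii)}] if $q\le\lambda^{\Delta-1}-(3+\eta)\lambda^{\Delta-4/3}$ then $(q,\Delta,\lambda)$ is hard.
\end{enumerate}
\end{theorem}

For rational $\lambda$, part (i) yields a fully polynomial randomised approximation scheme for $Z(I)$. The threshold is therefore a computational one as well as a dynamical one. Our second theorem needs no parameter to be large.

\begin{theorem}\label{th:unique}
For all $q\ge3$ and $\Delta\ge3$ there is $\lambda_0<\lambda_u(q,\Delta)$ such that $(q,\Delta,\lambda)$ is hard for every $\lambda>\lambda_0$.
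\end{theorem}

Here is an informal explanation of Theorem~\ref{th:sharp}. Consider a path in which each vertex has $\Delta-2$ pins of colour $1$. It gains a factor $\lambda^{\Delta-1}$ per vertex by taking colour $1$, and a factor of about $q$ per vertex by ignoring the pins. When these are close, the path carries information over long distances. Our examples are graphs of maximum degree three whose edges are replaced by such paths. The second-order term is the price of branching, and the constant $3$ appears in the proof of (i) through the inequality $1/y_1+1/y_2+y_1y_2/\lambda\ge3\lambda^{-1/3}$.

Section~\ref{se:rapid} proves rapid mixing. Section~\ref{se:fixed} analyses a tree recursion, whose fixed points we use in Section~\ref{se:slow} to construct instances with coexisting phases. Section~\ref{se:hard} derives NP-hardness from coexistence. The two theorems are assembled at the end of that section.

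\subsection{Comparison with related results and the tree threshold}

Taking $y$ of order $q^{1/d}$ in \eqref{eq:lu} shows that $\lambda_u^d\sim q\,d^d/(d-1)^{d-1}$ as $q\to\infty$, whereas our threshold has $\lambda^d\sim q$. For $\Delta=3$, uniqueness holds up to $\lambda_u=1+2\sqrt{q-1}$, but hardness begins at $\lambda\sim\sqrt q$. For $q=2$ there is no such gap: the dynamics mixes rapidly throughout the zero-field uniqueness region, whatever the external fields~\cite{MS}.

Without pinned vertices, the dynamics on a random $\Delta$-regular graph is slow for $\lambda>\lambda_u$~\cite{CGG}, so in that range only the NP-hardness in our theorems is new. Blanca, Gheissari, Park and Zhang~\cite{BGPZ} recently proved that it is rapid on these graphs for $\lambda<\lambda_u$. Our lower bounds inside uniqueness use pins, and assert nothing about the unpinned model.

The closest earlier example is~\cite[Remark 1.4]{BGPZ}. It shows that spectral independence fails on a pinned tree for $(q,\Delta,\lambda)=(7735,4,36)$, a point inside uniqueness. The idea that pins along a tree can destroy correlation decay appears earlier in~\cite[Appendix B]{SST}, for the Ising model in a field. Together with Theorem~\ref{th:clv} below, our results show that bounded spectral independence fails inside uniqueness for every $q,\Delta\ge3$. They also locate the failure for large $\lambda$, and show that it is accompanied by NP-hardness.

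\section{Mixing time upper bounds}\label{se:rapid}

In this section we assume the hypothesis of Theorem~\ref{th:sharp}(i). We take $\lambda$ large in terms of $\Delta$ and $\eta$, and implicit constants in estimates involving $\lambda$ depend only on these two parameters. Put $c_j=3-\eta/(j+1)$ for $j=1,2,3$. Then
\[ z\ge z_1:=1-c_1t\ge 0.9. \]
We use the following theorem of Chen, Liu and Vigoda.

\begin{theorem}[{\cite{CLV}; see also \cite[Theorem 1.6]{BCC}}]\label{th:clv}
The influence matrix of an instance has rows $(v,a)$ and columns $(u,c)$, where $u,v$ are free and $a,c\in[q]$. Its entries are $\pi_I(\sigma(u)=c\mid\sigma(v)=a)-\pi_I(\sigma(u)=c)$ for $u\ne v$, and zero for $u=v$. If the eigenvalues of all influence matrices are at most $C$, then $\tau(I)\le C'n\log n$ for all $n$-vertex instances with $n\ge2$, where $C'$ depends only on $C,q,\Delta,\lambda$.
\end{theorem}

We verify its hypothesis by combining a telescoping recursion of the kind used by Gamarnik and Katz~\cite{GK} with coupling independence~\cite{CZ} and a potential function. For potential functions in ferromagnetic two-spin systems, see~\cite{GL}.

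\subsection{The dominant colour}

Splitting a pinned vertex into pins does not change the distribution on the free vertices, so here we assume that all pinned vertices are pins. For a free vertex $v$, let $I-v$ be obtained by deleting $v$ and its pins. Let $n_c$ be the number of neighbours of $v$ with colour $c$, including pins, and let $W_c=\E(\lambda^{n_c})\ge1$, the expectation being under $\pi_{I-v}$. Then
\[ \pi_I(\sigma(v)=c)=W_c\Big/\sum_{c'}W_{c'}. \]
List the neighbours of $v$ as $u_1,u_2,\dots$. If $u_i$ is free, form $I_{i,c}$ from $I-v$ by adding a pin of colour $c$ at every free $u_j$ with $j<i$, and let $p_{i,c}=\pi_{I_{i,c}}(\sigma(u_i)=c)$. If $u_i$ is a pin, let $p_{i,c}$ be the indicator that it has colour $c$. Adding the pins one at a time gives
\begin{equation}\label{eq:tele}
 W_c=\prod_i\bigl(1+(\lambda-1)p_{i,c}\bigr).
\end{equation}
Call $(I,v)$ \emph{rooted} if $v$ is free and has degree at most $d$. Every pair $(I_{i,c},u_i)$ is rooted. In a rooted pair $W_c\le\lambda^d$, so each colour has probability at most $1/(1+z)$ at $v$. Hence a free neighbour contributes a factor of at most $0.55\lambda$ to \eqref{eq:tele}.

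\begin{lemma}\label{le:one}
Let $U$ be a set of free vertices of $I$, each of degree at most $d$. Let $I^c$ be obtained by adding one pin of colour $c$ at each vertex of $U$. If the pairs $(I^c,v)$ are rooted, then there is a colour $a$ such that
\[ \pi_{I^c}(\sigma(v)=c)\le 2^{|U|+1}/\lambda\qquad\text{for all }c\ne a. \]
\end{lemma}

\begin{proof}
We use induction on the number of free vertices. The probability is at most $W_c/(0.9\lambda^d)$, with $W_c$ computed in $I^c$. If $v$ has degree less than $d$ in $I^c$, or has a pin of colour $a$ in $I$, then $W_c\le\lambda^{d-1}$ for $c\ne a$ and we are done.

Otherwise $v$ has $d\ge2$ neighbours in $I^c$, of which at most one is a pin. Take $u_1$ to be free. By induction applied to $I-v$, $U\setminus\{v\}$ and $u_1$, the first factor in \eqref{eq:tele} is at most $1+2^{|U\setminus\{v\}|+1}$ for all but one colour $c$. If $v\in U$, the probability is then at most $(1+2^{|U|})/(0.9\lambda)$. If $v\notin U$, then $u_2$ is also free, and the probability is at most $0.55(1+2^{|U|+1})/(0.9\lambda)$. Both bounds suffice.
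\end{proof}

\begin{corollary}\label{co:one}
Every rooted pair $(I,v)$ has a colour $a^*$ with $\sum_{c\ne a^*}(W_c-1)=O(\lambda^{d-1})$.
\end{corollary}

\begin{proof}
The sum $\sum_{c\ne a^*}(\lambda^{n_c}-1)$ is at most $d\lambda^{d-1}$ unless $v$ has $d$ neighbours of one colour $c\ne a^*$, in which case it is at most $\lambda^d$. We choose $a^*$ so that this event has probability $O(1/\lambda)$. It is impossible if $v$ has degree less than $d$, or has a pin of colour $a^*$. So suppose that $v$ has two free neighbours $x,y$. Conditioning on $\sigma(x)=c$ in $I-v$ gives the instance $(I-v-x)^c$, where $U$ consists of the at most $d$ remaining free neighbours of $x$. Lemma~\ref{le:one} at $y$ gives a colour $a^*$ with $\pi_{I-v}(\sigma(x)=\sigma(y)\ne a^*)\le2^{d+1}/\lambda$.
\end{proof}

\subsection{A potential function}

For $R>0$ define
\[ g(R)=\frac{\lambda(1+R)}{\lambda+R}\in(1,\lambda),\qquad
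 \psi(R)=\frac{\lambda}{\lambda+R}-\frac1{1+R}=\frac{g(R)-1}{1+R}. \]
If $p=1/(1+R)$ then $1+(\lambda-1)p=\lambda/g(R)$. Put $h=c_3t$, $\zeta=1-h$ and $L=1/(c_2t)$, and let
\[ \chi_0(y)=\frac{\zeta y}{\lambda}+h-\frac1y . \]
We have
\begin{equation}\label{eq:inv}
 \psi(R)\,\chi_0(R/\zeta)=\chi_0(g(R)),
\end{equation}
since both sides equal $\frac{(\lambda-1)R}{\lambda(1+R)}-\zeta\frac{\lambda-1}{\lambda+R}$.

Let $\kappa=\chi_0(L)/(L-1)$. As $\lambda\to\infty$ we have $\kappa L^2\to c_3/c_2-1\in(0,1/32)$. Thus $\kappa=\Theta(t^2)$ and $\kappa\le1/(4L^2)$. Define the continuous increasing function
\[ \chi(y)=\begin{cases}\kappa(y-1)&\text{if }1\le y\le L,\\ \chi_0(y)&\text{if }y\ge L.\end{cases} \]
Note that $\chi(\lambda)\le1$, and that $\chi(y)/y=O(t^2)$ uniformly in $y\ge1$.

\begin{lemma}\label{le:super}
For all $y_1,y_2\ge1$ we have $\chi(y_1)+\chi(y_2)\le\chi(y_1y_2)$.
\end{lemma}

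\begin{proof}
Assume that $y_2\le y_1$. If $y_2\ge L$, the arithmetic--geometric mean inequality gives
\begin{align*}
 \chi(y_1y_2)-\chi(y_1)-\chi(y_2)
 &\ge\zeta\Bigl(1-\frac2L\Bigr)\Bigl(\frac{y_1y_2}{\lambda}+\frac1{y_1}+\frac1{y_2}\Bigr)-h\\
 &\ge 3\zeta(1-2/L)\,t-c_3t.
\end{align*}
This is positive for large $\lambda$, because $c_3<3$. If $y_2<L\le y_1$ then, using $\lambda\le27L^3$,
\[ \chi(y_1y_2)-\chi(y_1)=(y_2-1)\Bigl(\frac{\zeta y_1}{\lambda}+\frac1{y_1y_2}\Bigr)
 \ge2(y_2-1)\sqrt{\frac{\zeta}{\lambda L}}\ge\kappa(y_2-1). \]
Finally, suppose that $y_1<L$. The slope of $\chi$ is at least $\kappa$ on $[1,2L]$, so $\chi(y_1y_2)\ge\chi(y_1+y_2-1)\ge\kappa(y_1+y_2-2)$.
\end{proof}

Our potential is $\Phi(R)=\chi(g(R))/\psi(R)$. Let $R_0=\lambda(L-1)/(\lambda-L)$, so that $g(R_0)=L$ and $0\le R_0-(L-1)=O(t)$. Then $\Phi(R)=\kappa(1+R)$ for $R\le R_0$, and $\Phi(R)=\chi_0(R/\zeta)$ for $R\ge R_0$ by \eqref{eq:inv}. In particular, $\Phi$ is increasing.

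\begin{lemma}\label{le:slack}
Uniformly in $y\ge1$, we have $\Phi(z_1y)-\chi(y)=\Omega(t^{5/2}+ty/\lambda)$.
\end{lemma}

\begin{proof}
For $y\le L$ it suffices to show that the difference is at least $\kappa$. If $z_1y\le R_0$, it equals $\kappa(2-c_1ty)\ge\kappa$. If $z_1y>R_0$, then $\Phi(z_1y)\ge\kappa L$ while $\chi(y)\le\kappa(L-1)$.

For $y\ge L$ we have $z_1y\ge L-c_1/c_2\ge R_0$. The difference is therefore
\[ \chi_0(z_1y/\zeta)-\chi_0(y)\ge(z_1-\zeta)\Bigl(\frac y\lambda+\frac1y\Bigr). \]
Now $z_1-\zeta=(c_3-c_1)t$ and $y/\lambda+1/y\ge2t^{3/2}$, which completes the proof.
\end{proof}

\subsection{Coupling}

By the \emph{distance} between two distributions on configurations we mean the least expected Hamming distance in a coupling. Given a free vertex $v$ and a colour $a$, let $D(I,v,a)$ be the distance between $\pi_I(\cdot\mid\sigma(v)=a)$ and $\pi_I(\cdot\mid\sigma(v)\ne a)$. Let $R(I,v,a)=\pi_I(\sigma(v)\ne a)/\pi_I(\sigma(v)=a)$. We write $D_{i,c}$ and $R_{i,c}$ for these quantities at $(I_{i,c},u_i,c)$.

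Let $J_c$ be the distance between $\pi_{I-v}$ and the law under $\pi_I(\cdot\mid\sigma(v)=c)$ of the vertices of $I-v$. Adding a pin of colour $c$ at $u_i$ in $I_{i,c}$ preserves the conditional laws given $\sigma(u_i)=c$ and given $\sigma(u_i)\ne c$. It moves mass $\psi(R_{i,c})$ from the second event to the first. Hence
\begin{equation}\label{eq:J}
 J_c\le\sum_{i:\,u_i\text{ free}}\psi(R_{i,c})\,D_{i,c}.
\end{equation}
With $S=\sum_{c\ne a}W_c\ge z_1\lambda^d$, convexity and the triangle inequality also give
\begin{equation}\label{eq:D}
 D(I,v,a)\le1+J_a+\sum_{c\ne a}\frac{W_c}{S}\,J_c .
\end{equation}

\begin{proposition}\label{pr:couple}
Every rooted pair $(I,v)$ and colour $a$ satisfy
\[ D(I,v,a)\le\lambda\min\{\Phi(R(I,v,a)),\,3d\}. \]
\end{proposition}

\begin{proof}
We use induction on the number of free vertices; in the base case the sums in \eqref{eq:J} are empty. Put $y_c=\lambda^d/W_c$. By \eqref{eq:tele}, $y_c$ is at least the product of $g(R_{i,c})$ over the free $u_i$. The induction hypothesis, \eqref{eq:J} and Lemma~\ref{le:super} give
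\[ J_c\le\lambda\sum_{i:\,u_i\text{ free}}\chi(g(R_{i,c}))\le\lambda\min\{\chi(y_c),\,d\}. \]
Thus $D(I,v,a)\le1+2d\lambda\le3d\lambda$ by \eqref{eq:D}.

Next, $\psi(R_{i,c})\le1-g(R_{i,c})/\lambda\le1-1/W_c$. Using $D_{i,c}\le3d\lambda$ in \eqref{eq:J}, we get $W_cJ_c\le3d^2\lambda(W_c-1)$. By Corollary~\ref{co:one}, the colours other than $a^*$ contribute $O(1)=O(\lambda t^3)$ to the sum in \eqref{eq:D}. So if $a=a^*$ then
\[ D(I,v,a)/\lambda\le\chi(y_a)+O(t^3). \]
If $a\ne a^*$ there is one more term, which is at most $\lambda\chi(y_{a^*})/(z_1y_{a^*})$, and so
\[ D(I,v,a)/\lambda\le\chi(y_a)+O(t^2). \]
In this second case $y_a=\Omega(\lambda)$, by Corollary~\ref{co:one}. In both cases Lemma~\ref{le:slack} bounds the right hand side by $\Phi(z_1y_a)$. Since $R(I,v,a)=S/W_a\ge z_1y_a$ and $\Phi$ is increasing, the proof is complete.
\end{proof}

\begin{corollary}\label{co:rapid}
Under the hypothesis of Theorem~\ref{th:sharp}{\rm(i)}, the eigenvalues of every influence matrix are at most $4\Delta\lambda$.
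\end{corollary}

\begin{proof}
Let $v$ be any free vertex. The pairs $(I_{i,c},u_i)$ are rooted, so \eqref{eq:J} and Proposition~\ref{pr:couple} give $J_c\le\Delta\lambda$ for all $c$. Conditioning on $\sigma(v)=a$ therefore moves the law of the other vertices by a distance of at most $2\Delta\lambda$. So every row of the influence matrix has absolute sum at most $4\Delta\lambda$.
\end{proof}

\section{A fixed point problem}\label{se:fixed}

Fix integers $3\le k\le\Delta$ and $\ell\ge0$. A \emph{node} is a free vertex with $\Delta-k$ pins of colour $1$. A \emph{link} is a path with $\ell$ internal vertices, each of which is free and has $\Delta-2$ pins of colour $1$. Summing over its internal colours shows that a link acts as an edge with the symmetric interaction matrix
\[ B=A\bigl(\mathrm{diag}(\lambda^{\Delta-2},1,\dots,1)\,A\bigr)^{\ell}. \]
Write $\m(x)=(x,1,\dots,1)$. The tree recursion for $k$-regular trees of nodes and links is
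\[ f(x)=\lambda^{\Delta-k}\left(\frac{(B\m(x))_1}{(B\m(x))_2}\right)^{k-1}. \]
A single edge acts by the map $y(x)=(\lambda x+q-1)/(x+\lambda+q-2)$, whose logarithmic derivative is
\begin{equation}\label{eq:vartheta}
 \vartheta(x)=\frac{xy'(x)}{y(x)}=\frac{x(\lambda-1)(\lambda+q-1)}{(\lambda x+q-1)(x+\lambda+q-2)}.
\end{equation}
It follows that $f$ is increasing and bounded, with $f(1)\ge1$. Its iterates from $1$ and from $\infty$ converge to its least and greatest fixed points in $[1,\infty)$, which we call $x^-$ and $x^+$. We begin with the ordinary tree, where the facts we need are standard (compare~\cite{Hag,GSVY}).

\begin{lemma}\label{le:plain}
Let $k=\Delta$ and $\ell=0$, so that $x^-=1$. Define
\[ \Psi(x)=\log\sum_i(A\m(x))_i^{\Delta}-\frac\Delta2\log\bigl(\m(x)^TA\,\m(x)\bigr). \]
\begin{enumerate}
\item[{\rm(i)}] If $\lambda>\lambda_u$ then $x^+>1$ and $f'(x^+)<1$.
\item[{\rm(ii)}] If $\lambda=\lambda_u$ then $x^+>1$, $f'(x^+)=1$ and $\Psi(1)>\Psi(x^+)$.
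\item[{\rm(iii)}] If $\lambda\le\lambda_u$ then $z\ge2^{-d}-1/\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $x>1$, rearranging shows that $f(x)-x$ has the sign of $\lambda-1$ minus the fraction in \eqref{eq:lu} evaluated at $x^{1/d}$. This fraction tends to infinity, and its logarithmic derivative at $1$ is $d/q-d/2<0$. So the infimum in \eqref{eq:lu} is attained.

For (i), let $G(s)=\log f(e^s)-s$. Then $G(0)=0<G(s_1)$ for some $s_1\in(0,\log x^+)$. We have $G'(s)=d\vartheta(e^s)-1$, and $1/\vartheta(e^s)$ is convex. So $\{s:G'(s)\ge0\}$ is an interval, and it meets $(0,s_1)$. If it contained $\log x^+$ we would have $0=G(\log x^+)\ge G(s_1)$, a contradiction.

For (ii), we have $f(x)\le x$ on $[1,\infty)$. Equality holds at finitely many points, at least one of which exceeds $1$. This gives the first two claims. The third follows from
\[ \frac{\Psi'(x)}{\Delta}=\frac1{x+(q-1)/y(f(x))}-\frac1{x+(q-1)/y(x)}, \]
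which has the sign of $f(x)-x$.

For (iii), take $x=\lambda+q-2$ and use $(\lambda/2)^d\le f(x)\le x$.
\end{proof}

Links of a suitable length produce two stable fixed points well before $\lambda_u$.

\begin{lemma}\label{le:two}
Fix $\Delta$ and $\eta$, and let $\lambda$ be sufficiently large. Suppose that $\lambda\le\lambda_u$ and $q\le\lambda^d(1-(3+\eta)t)$. Then for $k=3$ and some $\ell\ge0$ we have $x^-<x^+$ and $f'(x^\pm)<1$.
\end{lemma}

\begin{proof}
Use the coordinate $R=(q-1)/x$ and put $a=1-(\lambda+q-2)/\lambda^d$. Then $a\ge(3+\eta/2)t$ and $a=1-z-O(1/\lambda)$. Also $z<1$ is bounded away from zero, by Lemma~\ref{le:plain}(iii). An internal vertex of a link acts by the M\"obius map
\[ P(R)=\frac{z+(1-a)R}{1+R/\lambda}, \]
and $f$ becomes $\bar f(R)=P^{j}(R)^2/z$, where $j=\ell+1$ and $P^j$ is the $j$th iterate.

The fixed points $r>0>-s$ of $P$ satisfy $s-r=a\lambda$ and $rs=z\lambda$. Hence $r\le z/a$, and as $\lambda\to\infty$ we have $s\sim a\lambda$ and $r\sim z/a$. The increasing function $M(R)=(R-r)/(R+s)$ satisfies
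\[ M(P(R))=\varrho\,M(R),\qquad\text{where }\ \varrho=\frac{\lambda-s}{\lambda+r}=z+o(1),\quad 0<\varrho<1. \]
For $X>1/a$, let $H(X)=M(X)/M(X^2/z)\in(0,1]$. At $R=X^2/z$, the difference $\bar f(R)-R$ has the sign of $\varrho^j-H(X)$. Put $\beta=1/(a^3\lambda)\le(3+\eta/2)^{-3}$. For fixed $w>1$,
\begin{equation}\label{eq:H}
 \frac{H(w/a)}{a}\sim\frac{(w-z)(z+\beta w^2)}{w^2-z^2a}.
\end{equation}

Suppose that the lemma fails along a sequence with $\lambda\to\infty$. We may assume that $z$, $a$ and $\beta$ converge. We claim that some fixed $w>3$ eventually satisfies
\begin{equation}\label{eq:drop}
 H(w/a)<\varrho\,H(3/a).
\end{equation}
If $\beta\to\beta_0>0$, then $a\to0$ and $z,\varrho\to1$. The limit in \eqref{eq:H} is $(w-1)(w^{-2}+\beta_0)$, whose derivative at $w=3$ is $\beta_0-1/27<0$. So any $w$ slightly above $3$ will do. If $\beta\to0$, the limit in \eqref{eq:H} is positive at $w=3$ and tends to zero as $w\to\infty$, so a large $w$ will do.

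Let $j\ge1$ be least with $\varrho^j<H(3/a)$. Then $\varrho^j>H(w/a)$ by \eqref{eq:drop}. We obtain $R_1<R_2=O(\lambda^{2/3})$ with $\bar f(R_1)<R_1$ and $\bar f(R_2)>R_2$. Moreover $R_2<q-1$, $\bar f(0)>0$ and $\bar f(q-1)\le q-1$. So $\bar f$ has three fixed points in $(0,q-1]$. They are the roots of a cubic, hence simple, and $\bar f'<1$ at the outer two. These correspond to $x^+$ and $x^-$, a contradiction.
\end{proof}

\section{Slow mixing}\label{se:slow}

We now build a random regular graph one link at a time. In place of the links not yet added we attach trees which imitate a fixed point of $f$. At first the Gibbs distribution follows this fixed point, and a first moment bound prevents it from moving away gradually. If it has moved away by the end, then at some step it jumped, and at that step two phases coexist.

\subsection{The construction}

Fix $k$, $\ell$ and a sign, and let $x$ be $x^+$ or $x^-$ accordingly. A \emph{stub} of height $0$ is a link whose far end is a leaf. The leaf is pinned to colour $1$ for the sign $+$, and is free for the sign $-$. A stub of height $r+1$ is a link whose far end carries $\Delta-k$ pins of colour $1$ and $k-1$ stubs of height $r$.

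Given a simple graph $F$ on $[n]$ of maximum degree at most $k$, we form an instance $I(F)$ as follows. The vertices of $F$ become nodes, the edges become links, and each node $v$ receives $k-\deg_F(v)$ stubs of height $r$. For fixed $r$, this instance has $\Theta(n)$ vertices.

Write $\m=\m(x)$ and $\mathbf u=B\m$. For colours $i,j$ and $\sigma\in[q]^n$, define
\[ \nu_i=\frac{\m_i\mathbf u_i}{\m^T\mathbf u},\qquad
 K_{ij}=\frac{B_{ij}\,\m^T\mathbf u}{\mathbf u_i\mathbf u_j},\qquad
 \omega_F(\sigma)=\prod_{v\in[n]}\nu_{\sigma(v)}\prod_{uv\in E(F)}K_{\sigma(u)\sigma(v)}. \]
We regard $\omega_F$ as a measure on $[q]^n$. As $r\to\infty$, the factor contributed by a stub tends to $\mathbf u$, up to scaling. Since $f(x)=x$, the vector $\nu$ is proportional to $(\lambda^{\Delta-k}\mathbf u_1^k,\mathbf u_2^k,\dots,\mathbf u_q^k)$. So in the limit the law of the node colours is proportional to $\omega_F$. Each of the $O(n)$ factors converges, and hence for any $\varepsilon>0$ we can fix $r$ so that
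\begin{equation}\label{eq:approx}
 \pi_{I(F)}(\mathcal S)\le e^{\varepsilon n}\,\frac{\omega_F(\mathcal S)}{\omega_F([q]^n)}
 \qquad\text{for all $n$, $F$ and }\mathcal S\subseteq[q]^n.
\end{equation}
By continuity of the factors, we may also arrange that \eqref{eq:approx} holds when $\pi_{I(F)}$ is taken at any activity sufficiently close to $\lambda$, with $\omega_F$ unchanged.

The second part of the next lemma combines ideas from~\cite{SWW} and~\cite{BBC}.

\begin{lemma}\label{le:K}
Let $\theta=f'(x)/(k-1)$.
\begin{enumerate}
\item[{\rm(i)}] The matrix $(K_{ij}\nu_j)$ is stochastic and self-adjoint on $L^2(\nu)$. Its eigenvalues on functions of mean zero lie in $[0,\theta]$.
\item[{\rm(ii)}] For every $F$ we have $\omega_F([q]^n)\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $V_1$ be the space of vectors which are constant on $\{2,\dots,q\}$. Let $V_2$ be the space of vectors which vanish at $1$ and sum to zero. The matrix $(K_{ij}\nu_j)=(B_{ij}\m_j/\mathbf u_i)$ is a product of $\ell+1$ stochastic matrices, one for each edge of a link. Each has the form $(A_{ij}\m(x')_j/(A\m(x'))_i)$ with $x'\ge1$. Such a matrix preserves $V_1$, where its determinant is $\vartheta(x')$. It acts on $V_2$ as the scalar $(\lambda-1)/(x'+\lambda+q-2)$, which lies in $[0,\vartheta(x')]$ by \eqref{eq:vartheta}. By the chain rule the product of the determinants is $\theta$, and (i) follows.

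For (ii), let $\phi\in V_1$ have mean $0$ and variance $1$ under $\nu$. It takes two values, and we choose its sign so that the positive value has modulus at least that of the other. Then all moments of $\phi$ are nonnegative. The spectral decomposition gives
\[ K_{ij}=(1+\theta\phi_i\phi_j)(1+bE_{ij}) \]
for some $b\ge0$, where $E_{ij}=(q-1)\one_{i=j}-1$ for $i,j\ge2$ and $E_{ij}=0$ otherwise. The first factor is positive, being an average of entries of $K$.

Colour the nodes independently according to $\nu$, and condition on the set of nodes with colour $1$. Identify the other colours with $\mathbb Z/(q-1)\mathbb Z$. Then $E_{ij}$ is the sum of the nontrivial characters evaluated at $i-j$. When the product of the second factors is expanded, every term has nonnegative conditional mean, and one term equals $1$. Hence
\[ \omega_F([q]^n)\ge\E\prod_{uv\in E(F)}(1+\theta\phi_{\sigma(u)}\phi_{\sigma(v)})\ge1, \]
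where the last step follows by expanding again.
\end{proof}

\subsection{Coexistence}

Let $\alpha_F(\sigma)$ be the distribution of the colour of a uniformly random end of a uniformly random edge of $F$. Define
\[ X_F(\sigma)=\Bigl(\sum_i(\alpha_F(\sigma)_i-\nu_i)^2/\nu_i\Bigr)^{1/2}. \]
For even $n$ we use the configuration model~\cite{Bol}. Give each node $k$ points, choose a uniformly random pairing of the points, and list its $N=kn/2$ pairs in random order. Let $F_m$ be the multigraph formed by the first $m$ pairs, and abbreviate $\omega_{F_m}$ and $X_{F_m}$ to $\omega_m$ and $X_m$. The probability that $F_N$ is simple is bounded away from zero. We write a.a.s.\ for ``with probability tending to $1$ as $n\to\infty$''.

\begin{lemma}\label{le:shell}
Let $\gamma_1\in(0,1]$ satisfy $\gamma_1f'(x)<1$. For every sufficiently small $\delta>0$ there are $\gamma_0\in(0,\gamma_1)$ and $c>0$ such that the following hold a.a.s., with $m_0=\lceil\gamma_0N\rceil$ and $m_1=\lfloor\gamma_1N\rfloor$:
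\begin{enumerate}
\item[{\rm(a)}] $\omega_m(\delta\le X_m\le4\delta)\le e^{-cn}$ for all $m_0\le m\le m_1$;
\item[{\rm(b)}] $\omega_{m_1}(X_{m_1}\le4\delta)\le e^{\sqrt n}$;
\item[{\rm(c)}] $\omega_{m_0}(X_{m_0}\ge\delta)\le e^{-cn}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The points used by $F_m$ form a uniformly random set of size $2m$. By Azuma's inequality, a.a.s.\ the degrees $d_v$ in $F_m$ satisfy, uniformly in $m$,
\begin{equation}\label{eq:deg}
 \sum_vd_v(d_v-1)=2m(k-1)\,m/N+o(n).
\end{equation}
Fix $b>\gamma_1(k-1)$ with $b\theta<1$. For any fixed $\gamma_0>0$ and large $n$, \eqref{eq:deg} implies that $\sum_v d_v^2\le2m(1+b)$ for $m_0\le m\le m_1$. Fix such an $m$, and condition on a set of used points satisfying this inequality. The pairing of these points is uniform.

Consider a possible value $\alpha$ of $\alpha_{F_m}$, and write $\alpha_i=\nu_i(1+a_i)$. Then $a$ has mean zero under $\nu$, and $X_m=\|a\|$ in $L^2(\nu)$. The expected weight of the colourings with this value is $P(\alpha)Q(\alpha)$. Here $P(\alpha)$ is the probability of the value $\alpha$ under $\nu^{\otimes n}$, and $Q(\alpha)$ is the mean of $\prod K$ over pairings of $2m$ points with colour frequencies $\alpha$.

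If $\alpha_{F_m}(\sigma)=\alpha$ then $\sum_vd_va_{\sigma(v)}=2m\|a\|^2$. The exponential Markov inequality with parameter $1/(1+b)$ gives
\[ P(\alpha)\le\exp\Bigl(-\frac{m\|a\|^2}{1+b}+O(m\|a\|^3)\Bigr). \]
To bound $Q(\alpha)$, colour the \emph{points} independently with law $\rho_i=\nu_i(1+a_i/(1+\theta))$. By Lemma~\ref{le:K}(i), the mean of $\prod K$ is then
\[ (\rho^TK\rho)^m\le\exp\bigl(m\theta\|a\|^2/(1+\theta)^2\bigr). \]
The frequencies equal $\alpha$ with probability at least $(2m+1)^{-q}e^{-2m\,\mathrm{KL}(\alpha\|\rho)}$, and the relative entropy satisfies $2\,\mathrm{KL}(\alpha\|\rho)=\theta^2\|a\|^2/(1+\theta)^2+O(\|a\|^3)$. Therefore
\[ Q(\alpha)\le(2m+1)^q\exp\Bigl(\frac{m\theta\|a\|^2}{1+\theta}+O(m\|a\|^3)\Bigr). \]
Since $b\theta<1$, we have $\theta/(1+\theta)<1/(1+b)$. So there is $c'>0$ such that $P(\alpha)Q(\alpha)\le(2m+1)^qe^{-c'm\|a\|^2}$ whenever $\|a\|\le4\delta$, provided that $\delta$ is small. This condition on $\delta$ does not involve $\gamma_0$. There are polynomially many pairs $(m,\alpha)$, so Markov's inequality gives (a) and (b).

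For (c), \eqref{eq:deg} shows that deleting $O(\gamma_0m_0)$ edges of $F_{m_0}$ leaves a matching $F'$. The deletion changes weights by a factor $e^{O(\gamma_0m_0)}$ and changes $X$ by $O(\gamma_0)$. Now $\omega_{F'}$ is a probability distribution under which the edges of $F'$ are independent and every node has law $\nu$. Hoeffding's inequality gives $\omega_{F'}(X_{F'}\ge\delta/2)\le e^{-\Omega(\delta^2m_0)}$. Taking $\gamma_0$ small in terms of $\delta$ proves (c).
\end{proof}

We say that $(q,\Delta,\lambda)$ has \emph{coexistence} if the following holds for some $k$ and $\ell$, some choice of stubs, some positive probability vector $\nu$ and some $\delta,c>0$. For arbitrarily large $n$ there is a graph $F$ on $[n]$, with at least $cn$ edges, such that $\pi=\pi_{I(F)}$ satisfies
\begin{equation}\label{eq:coex}
 \pi(X_F<\delta)\ge c,\qquad \pi(X_F>4\delta)\ge c,\qquad \pi(\delta\le X_F\le4\delta)\le e^{-cn}.
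\end{equation}

\begin{theorem}\label{th:coex}
There is coexistence in each of the following cases:
\begin{enumerate}
\item[{\rm(i)}] $\lambda>\lambda_u$;
\item[{\rm(ii)}] $\lambda$ is sufficiently close to $\lambda_u$;
\item[{\rm(iii)}] for some $k$ and $\ell$ we have $x^-<x^+$ and $f'(x^\pm)<1$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first give the common argument; $x$ and $\gamma_1$ are specified below. Take $\delta,\gamma_0,c$ from Lemma~\ref{le:shell}, and fix $r$ so that \eqref{eq:approx} holds with some $\varepsilon<c/2$. For large even $n$, choose an outcome in which $F_N$ is simple and (a)--(c) hold. Write $\pi_m=\pi_{I(F_m)}$. By \eqref{eq:approx} and Lemma~\ref{le:K}(ii),
\[ \pi_m(\delta\le X_m\le4\delta)\le e^{-cn/2}\quad(m_0\le m\le m_1),\qquad \pi_{m_0}(X_{m_0}\ge\delta)\le e^{-cn/2}. \]
Suppose that
\begin{equation}\label{eq:end}
 \pi_{m_1}(X_{m_1}\le2\delta)\le1/2,
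\end{equation}
and let $m>m_0$ be least with $\pi_m(X_m\le2\delta)\le1/2$. Then $\pi_m(X_m>4\delta)\ge1/3$ and $\pi_{m-1}(X_{m-1}<\delta)\ge1/3$. Passing from $m-1$ to $m$ replaces two stubs by a link. This changes the probability of each node colouring by a bounded factor, and changes $X$ by $O(1/n)$. So $\pi_m(X_m\le2\delta)$ is bounded away from zero, and $F_m$ satisfies \eqref{eq:coex} with a smaller constant. It remains to arrange \eqref{eq:end}.

For (i), take $k=\Delta$, $\ell=0$, $x=x^+$ and $\gamma_1=1$, as Lemma~\ref{le:plain}(i) allows. The instance $I(F_N)$ has no pins, and $\nu_1>\nu_2$. For small $\delta$, exchanging colours $1$ and $2$ maps the event $\{X_N\le2\delta\}$ to a disjoint event of equal probability. This gives \eqref{eq:end}.

For (iii), take $\gamma_1=1$ and choose an outcome in which (a)--(c) hold for both $x^+$ and $x^-$. The instance $I(F_N)$ has no stubs, so it is the same for both signs. The two vectors $\nu$ differ, since $\nu_1/\nu_2$ increases with $x$. For small $\delta$ the two events $\{X_N\le2\delta\}$ are disjoint, so one sign satisfies \eqref{eq:end} for infinitely many $n$.

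For (ii), define $\nu$ and $\omega$ at activity $\lambda_u$, with $k=\Delta$, $\ell=0$ and $x=x^+$. The definitions give $\omega_N([q]^n)=Z(F_N)e^{-n\Psi(x^+)}$, where $Z(F_N)$ is the unpinned partition function at $\lambda_u$. The same identity for $x^-=1$, together with Lemma~\ref{le:K}(ii), gives $Z(F_N)\ge e^{n\Psi(1)}$. By Lemma~\ref{le:plain}(ii), $\omega_N([q]^n)\ge e^{c'n}$ for a constant $c'>0$. Deleting an edge changes $\omega$ by a bounded factor, so we can fix $\gamma_1<1$ with $\omega_{m_1}([q]^n)\ge e^{c'n/2}$. Then $\gamma_1f'(x^+)<1$, as required. Taking also $\varepsilon<c'/4$, we obtain \eqref{eq:end} from (b) and \eqref{eq:approx}. The whole argument applies at every activity for which \eqref{eq:approx} holds, and these include a neighbourhood of $\lambda_u$.
\end{proof}

\begin{corollary}\label{co:slow}
If there is coexistence, then the instances in \eqref{eq:coex} satisfy $\tau(I(F))=e^{\Omega(n)}$.
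\end{corollary}

\begin{proof}
Let $\mathcal S=\{X_F\le2\delta\}$. One update changes $X_F$ by $O(1/n)$, so the stationary flow $Q$ from $\mathcal S$ to its complement is at most $e^{-cn}$. The conductance bound~\cite[Theorem 7.4]{LP} gives $\tau\ge\min\{\pi(\mathcal S),1-\pi(\mathcal S)\}/(4Q)\ge ce^{cn}/4$.
\end{proof}

\section{Hardness of approximation}\label{se:hard}

We show that coexistence implies NP-hardness. The last step is a reduction from maximum cut in the style of Sly~\cite{Sly}. It needs a gadget with exactly two phases, in each of which the terminals are nearly independent. We know nothing about the phase $X_F>4\delta$, so most of the work lies in extracting such a gadget from \eqref{eq:coex}. Throughout this section, $(q,\Delta,\lambda)$ is fixed and has coexistence.

\subsection{Correlated ports}

A \emph{port} of an instance is a free vertex of degree less than $\Delta$. For free vertices $u,v$, put
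\[ \dep(u,v)=\max_{a,b\in[q]}\mathrm{Cov}(\one_{\sigma(u)=a},\one_{\sigma(v)=b}). \]
These covariances sum to zero. So $\dep(u,v)\ge0$, with equality only if the two colours are independent.

\begin{lemma}\label{le:ports}
There is $\epsilon_0>0$ such that, for every $M$, some instance has distinct ports $u_0,\dots,u_M$ with $\dep(u_0,u_i)\ge\epsilon_0$ for $1\le i\le M$.
\end{lemma}

\begin{proof}
Fix a large integer $T$, and let $n\to\infty$ along the instances $I=I(F)$ of \eqref{eq:coex}. The positive constants $C$ and $\epsilon_i$ below do not depend on $M$, $T$ or $n$.

Let $\mathcal E$ be the set of ordered pairs $(u,v)$ in which $u\in[n]$ is a node and $v$ is its neighbour on a link coming from an edge of $F$. Thus $\alpha_F(\sigma)$ is the law of $\sigma(u)$ for a uniformly random $(u,v)\in\mathcal E$. Let $Y$ be the indicator of $X_F>2\delta$. For any instance obtained from $I$ by pinning vertices and deleting edges, let $\Lambda=\log(\pi(Y=1)/\pi(Y=0))$, where $Y$ remains the same function of $\sigma$.

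To \emph{open} a pair in $\mathcal E$, we pin one of its ends and delete the edge between them. The other end becomes a port. We claim that, over any bounded number of pinnings and openings, each operation changes $\Lambda$ by at most a constant $C$. Indeed, the event $\delta\le X_F\le4\delta$ keeps probability $o(1)$, and outside it recolouring one vertex does not change $Y$. By induction $\Lambda$ stays bounded as $n\to\infty$, so each colour at a free vertex has probability at least $p_{\min}-o(1)$ given either value of $Y$. This bounds the effect of a pinning. Deleting an edge changes $\Lambda$ by at most $\log\lambda$.

Next we move $\Lambda$ in both directions. Sample $\sigma$ from $\pi_I(\cdot\mid Y=y)$ and choose $T$ independent uniform pairs in $\mathcal E$. Let $Q_y$ be the joint law of their first vertices and the colours of those vertices. Pinning these vertices to these colours adds $\log(Q_1/Q_0)$ to $\Lambda$. By \eqref{eq:coex} and Hoeffding's inequality, the observed colour frequencies distinguish $Q_0$ from $Q_1$ with both error probabilities $e^{-\Omega(T)}$. Hence one pinning of at most $T$ vertices gives $\Lambda\le-\epsilon_1T$, and another gives $\Lambda\ge\epsilon_1T$. Undoing the first and then performing the second, one vertex at a time, gives a chain of at most $2T+1$ instances.

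Put $j=\lfloor\epsilon_1T/(2C)\rfloor$ and choose $j+4$ independent random openings, with the pair, the end and the colour all uniform. Condition on the event, of probability $1-o(1)$, that the pairs are disjoint and avoid the vertices pinned in forming the chain. The openings remain exchangeable. If we apply the first $j$ of them to every instance in the chain, then $\Lambda$ still changes sign along the chain, and so $|\Lambda|\le C$ somewhere. We can therefore fix one instance of the chain for which
\[ \Prob(|\Lambda_j|\le C)\ge1/(3T), \]
where $\Lambda_i$ is the value after $i$ openings. For $i=0,1,2$, let $E_i$ be the event $|\Lambda_{j+2i}|\le(2i+1)C$. Then $E_0\subseteq E_1\subseteq E_2$.

Let $i\in\{0,1\}$, and suppose that the first $j+2i$ openings satisfy $E_i$. Both $X_F<\delta$ and $X_F>4\delta$ then have probability bounded below, so $\sum_a\mathrm{Var}((\alpha_F)_a)\ge\epsilon_2$. This sum is the average of $\sum_a\mathrm{Cov}(\one_{\sigma(u)=a},\one_{\sigma(u')=a})$ over two independent uniform pairs $(u,v),(u',v')\in\mathcal E$. So with probability at least $\epsilon_3$, the next two pairs satisfy $\dep(u,u')\ge\epsilon_3$ before they are opened.

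Consider the joint law of the colours of $u,v,u',v'$, in which every outcome has probability at least $p_{\min}^4$. Suppose that all ways of opening the two pairs gave independent ports. Deleting the two edges only reweights each port separately, so each of $u,v$ would be conditionally independent of each of $u',v'$, given the other two vertices. The logarithm of the joint law would then have no terms involving both pairs. The pairs would be independent, which is false. By compactness of the set of possible joint laws, some way of opening them gives ports with $\dep\ge\epsilon_0$.

Let $E_{i+1}'$ be the event that $E_{i+1}$ holds and that, after $j+2i+2$ openings, the last two ports have $\dep\ge\epsilon_0$. We have shown that $\Prob(E'_{i+1})\ge\epsilon_4\Prob(E_i)$. If the lemma fails for $M$, then each port has $\dep\ge\epsilon_0$ with fewer than $M$ others, and exchangeability gives $\Prob(E'_{i+1})\le(M/j)\Prob(E_{i+1})$. Using this for $i=0$ and $i=1$, we find
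\[ 1\ge\Prob(E_2)\ge\Bigl(\frac{\epsilon_4j}{M}\Bigr)^2\frac1{3T}. \]
As $j$ grows linearly in $T$, this is false for large $T$.
\end{proof}

\subsection{A gadget with two phases}

Let $\sP$ be a probability measure on the simplex of distributions $p$ on $[q]$. Call $\sP$ \emph{realisable} if, for all $T$ and $\varepsilon>0$, some instance has $T$ ports whose joint law is within total variation distance $\varepsilon$ of $\int p^{\otimes T}\,d\sP(p)$. Weak limits of realisable measures are realisable.

\begin{lemma}\label{le:finetti}
There is a realisable measure under which $p_1$ is not almost surely constant.
\end{lemma}

\begin{proof}
In Lemma~\ref{le:ports}, we may pass to a subset of the ports and permute the colours so that $\mathrm{Cov}(\one_{\sigma(u_0)=a},\one_{\sigma(u_i)=1})\ge\epsilon_0$ for one colour $a$ and all $i\ge1$. By the Cauchy--Schwarz inequality, the frequency of colour $1$ on any nonempty set of these $u_i$ has variance at least $\epsilon_0^2$.

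Given $T$, take $M$ large. By Ramsey's theorem there are $2T$ of the $u_i$ among which all increasing $T$-tuples have laws within $1/T$ of each other. A subsequential limit as $T\to\infty$ is an infinite random sequence of colours, all of whose subsequences have the same law. By the theorem of de Finetti and Ryll-Nardzewski~\cite[Theorem 1.1]{Kal}, such a sequence is a mixture of i.i.d.\ sequences. The mixing measure is realisable, and the variance of $p_1$ under it is at least $\epsilon_0^2$.
\end{proof}

\begin{lemma}\label{le:gadget}
There are distributions $p^0,p^1$ on $[q]$ with $p^0_1\ne p^1_1$ such that every probability measure on $\{p^0,p^1\}$ is realisable.
\end{lemma}

\begin{proof}
Call a positive continuous function on the simplex \emph{admissible} if reweighting by it, and normalising, preserves realisability. Products and positive uniform limits of admissible functions are admissible.

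Put $\bar p=p-\one/q$ and $\epsilon=q((\lambda-1)/(\lambda+q-1))^j$, where $j\ge2$. We may use up a port by joining it to a new pinned vertex of colour $c$ along a path with $j$ edges. We may also use up two ports by joining them to each other along such a path. These operations reweight by $(A^jp)_c$ and $p^TA^jp$, which are proportional to
\[ 1+\epsilon\bar p_c\qquad\text{and}\qquad1+\epsilon\sum_c\bar p_c^{\,2}. \]
Let $s\ge0$. Taking $\lfloor s/\epsilon\rfloor$ copies and letting $j\to\infty$ shows that $\exp(s\bar p_c)$ and $\exp(s\sum_c\bar p_c^{\,2})$ are admissible. Since $\sum_c\bar p_c=0$, so is the exponential of any linear function. Hence so is
\[ \exp(-s\bar p_c^{\,2})=\lim_{j\to\infty}\bigl((1+\epsilon\bar p_c)e^{-\epsilon\bar p_c}\bigr)^{\lfloor2s/\epsilon^2\rfloor}. \]
Multiplying these functions, we see that $\exp(sp_1^2+s'p_1)$ is admissible for all $s\ge0$ and $s'\in\mathbb R$.

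Start with the measure of Lemma~\ref{le:finetti}, and let $a_0<a_1$ be the extreme points of the support of $p_1$. Reweight by $\exp(sp_1^2+s'p_1)$, choosing $s'$ so that the mean of $p_1$ is $(a_0+a_1)/2$. Fix a small $\gamma>0$. At any point of $[a_0+2\gamma,a_1-2\gamma]$, the exponent is at least $s\gamma^2$ below its values throughout one of $[a_0,a_0+\gamma]$ and $[a_1-\gamma,a_1]$. Both of these intervals had positive mass. So a subsequential limit as $s\to\infty$ gives mass $1/2$ to each of the events $p_1=a_0$ and $p_1=a_1$.

Now take $c=2,\dots,q$ in turn. Reweight by $\exp(sp_c+s'p_1)$, with $s'$ chosen to keep the two masses equal, and pass to a subsequential limit as $s\to\infty$. This makes $p_c$ constant on each of the two events. We end with a measure on two points, whose weights can be adjusted freely by $\exp(s'p_1)$.
\end{proof}

\subsection{The reduction}

Pins of three different colours can reverse the sign of an interaction. A \emph{wire} is a path with $4j$ internal vertices, each having one pin. The pins have colours $1,2,3,1$ in four consecutive blocks of length $j$. Let $S_c$ be the matrix $A$ with row $c$ multiplied by $\lambda$. The interaction matrix of a wire is $W=AS_1^jS_2^jS_3^jS_1^j$.

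\begin{lemma}\label{le:wire}
For $a,b\in\{0,1\}$ let $M_{ab}=(p^a)^TWp^b$. If $j$ is large then $M_{00}M_{11}<M_{01}M_{10}$.
\end{lemma}

\begin{proof}
The matrix $S_c$ preserves the plane spanned by $e_c$ and $\one$, and acts on its orthogonal complement as the scalar $\lambda-1$. In the basis $e_c,\one-e_c$ of the plane, subtracting $\lambda-1$ times the identity from $S_c$ leaves
\[ \begin{pmatrix}\lambda^2-\lambda+1&\lambda(q-1)\\1&q-1\end{pmatrix}. \]
This has positive entries and determinant $(q-1)(\lambda-1)^2>0$. So both eigenvalues $\mu_1,\mu_2$ of $S_c$ on the plane exceed $\lambda-1$. On the exterior square of $\mathbb R^q$, the action of $S_c^j$ divided by $(\mu_1\mu_2)^j$ therefore converges to the orthogonal projection onto $v_c=e_c\wedge\one$. Also $v_1$ is an eigenvector for the action of $A$, with positive eigenvalue.

Put $v=p^0\wedge p^1$. Then $M_{00}M_{11}-M_{01}M_{10}=\langle v,Wp^0\wedge Wp^1\rangle$. After division by $(\mu_1\mu_2)^{4j}$, this converges to a positive multiple of
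\[ \langle v,v_1\rangle\langle v_1,v_2\rangle\langle v_2,v_3\rangle\langle v_3,v_1\rangle\langle v_1,v\rangle=-(p_1^0-p_1^1)^2<0, \]
since $\langle v_c,v_{c'}\rangle=-1$ for $c\ne c'$.
\end{proof}

\begin{theorem}\label{th:hard}
If $(q,\Delta,\lambda)$ has coexistence then it is hard.
\end{theorem}

\begin{proof}
Slow mixing is Corollary~\ref{co:slow}. For NP-hardness, we use the fact that for some $\gamma>0$ it is NP-hard to approximate the maximum cut $\mathrm{mc}(H)$ of an $N$-vertex cubic graph $H$ within an additive error $\gamma N$~\cite{AK}.

Fix a wire as in Lemma~\ref{le:wire}, and define $J>0$ by $e^J=M_{01}M_{10}/(M_{00}M_{11})$. Fix an integer $T>4/(\gamma J)$. Choose probabilities $w_0+w_1=1$ so that $w_aM_{aa}^{3T}$ has the same value $w$ for $a=0,1$. By Lemma~\ref{le:gadget} there is an instance $\Gamma$ with $6T$ ports whose law is within total variation distance $\lambda^{-6T}/4$ of $\sum_aw_a(p^a)^{\otimes6T}$. This is a fixed finite object, independent of $H$.

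Form $I_H$ by taking a copy of $\Gamma$ for each vertex of $H$. For each edge of $H$, join the two copies by $2T$ wires, $T$ in each direction, using every port once. Then $I_H$ is an instance with $\Theta(N)$ vertices. The ratio $Z(I_H)/Z(\Gamma)^N$ is the expected product of the wire interactions when the copies are sampled independently.

As a function of the port colours of one copy, this product varies by a factor of at most $\lambda^{6T}$. So replacing the law of these ports by the mixture changes the expectation by a factor of at most $2$. After all $N$ replacements the expectation is
\[ \sum_{a\in\{0,1\}^{V(H)}}\ \prod_{u}w_{a_u}\prod_{uv\in E(H)}(M_{a_ua_v}M_{a_va_u})^T
 =w^N\sum_{a}e^{JT\,\mathrm{cut}(a)}. \]
It follows that
\[ \bigl|\log Z(I_H)-N\log(wZ(\Gamma))-JT\,\mathrm{mc}(H)\bigr|\le2N. \]
An approximation of $Z(I_H)$ within a factor $e^N$ thus determines $\mathrm{mc}(H)$ within $\gamma N$. For this, the constants $J$ and $\log(wZ(\Gamma))$ are needed only to a fixed precision.
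\end{proof}

We can now prove the two main theorems.

\begin{proof}[Proof of Theorem~\ref{th:unique}]
Parts (i) and (ii) of Theorem~\ref{th:coex} give coexistence for all $\lambda$ above some $\lambda_0<\lambda_u$. Apply Theorem~\ref{th:hard}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sharp}]
Part (i) follows from Corollary~\ref{co:rapid} and Theorem~\ref{th:clv}. For part (ii), Theorem~\ref{th:unique} covers the case $\lambda>\lambda_u$. If $\lambda\le\lambda_u$, then Lemma~\ref{le:two} and Theorem~\ref{th:coex}(iii) give coexistence, and Theorem~\ref{th:hard} completes the proof.
\end{proof}

\end{document}
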